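# On the Learnability of Product Mixtures over Curved Families

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and History

We study a question raised by the distribution learning model of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [11]. Fix a family $\mathcal F$ of distributions for a single attribute. A *product over* $\mathcal F$ has $n$ independent attributes, each distributed according to some member of $\mathcal F$. For which families can every mixture of $k$ products be learned in time polynomial in both $n$ and $k$?

Kearns et al. considered mixtures of Hamming balls, where $\mathcal F$ consists of two coins with biases $p$ and $1-p$. Their strong learning algorithm is exponential in $k$. Work on population recovery led to the algorithm of De, Saks and Tang [4], which is polynomial for fixed $p$, with exponent $\tilde O((1-2p)^{-4})$. For arbitrary coins, Feldman, O'Donnell and Servedio [7] and Chen and Moitra [2] obtained exponents $O(k^3)$ and $O(k^2)$. That problem contains the learning of decision trees. The former authors also treated a constant number of axis-aligned Gaussians, and suggested extensions to other parametric families [8].

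Bounds polynomial in $k$ have been found for particular models. For Gaussians of identity covariance, Liu and Li [13] obtained one under a separation condition, and Diakonikolas and Kane [5] obtained one for means in a ball of radius $O(\sqrt{\log k})$. Polynomial-time density estimation for Gaussian location mixtures is also the subject of [6], and we claim no priority for that case. Kalavasis et al. [10] treat certain other spherical distributions by Fourier methods.

We give one algorithm that works under a general condition on $\mathcal F$. Roughly, a smooth family with a compact parameter set is *curved* if bounded statistics of a single observation measure both the displacement of the parameter from any given point and the square of that displacement. We prove that mixtures over every curved family are learnable, with a generator and an evaluator, in time polynomial in $n$, $k$ and $1/\epsilon$. No separation or lower bound on the weights is needed. The mixture may even have infinitely many components: if those outside the $k$ heaviest have total weight $\nu$, the error in variation distance is at most $2\sqrt\nu+\epsilon$.

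The theorem covers Hamming balls with a known common corruption probability, with an exponent independent of that probability. It also covers bounded translates of any sufficiently smooth density, such as the logistic or Cauchy density.

We then prove hardness of learning with an evaluator, assuming that sparse parities are hard to detect in the presence of noise. Under that assumption we obtain a classification of exponential families.

- For a one-parameter family on a compact interval of interior parameters, mixtures are efficiently learnable exactly when the sufficient statistic takes more than two values. Thus *the coin is the only hard one-parameter exponential family*.
- For any number of parameters, restricted to a sufficiently small ball, mixtures are efficiently learnable exactly when the sufficient statistic is not confined to a convex quadric.

Our hypotheses are not themselves mixtures, our polynomials have large degree, and we work in a real-number model. Some families are covered by neither the algorithm nor the hardness result.

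Several ingredients come from earlier work. Building a subspace one tensor factor at a time is the method of [3, 5, 13]. Splitting an observation into conditionally independent parts is known as data thinning [17]. Noisy tests that suppress distant centers appear in [4, 14]. Alternating between density estimates and rough centers appears in [9]. Approximating square roots of densities and fitting a positive semidefinite form appears in [19], and our fitting step is the greedy likelihood method of [12].

Two further ideas make the general theorem possible. First, curvature lets us split an observation even when the family has no exact thinning, at the price of replacing each component by a continuum of components. Second, a test based on reverse hypercontractivity [1, 16] keeps our subspaces small however many components there are.

## 2 Preliminaries

Let $Y$ be a measure space, and let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ be a known family of densities on $Y$, with $\Theta\subseteq[-1,1]^d$ compact. We write $\psi_\theta=\sqrt{f_\theta}\in L^2(Y)$, and $\mathbf E_\theta$ for expectation under $f_\theta$. Euclidean and $L^2$ norms are written $|\cdot|$, and $TV$ is half the $L^1$ distance.

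**Definition 1** *The family $\mathcal F$ is* $K$-curved *if for each $c\in\Theta$ there are a linear map $J_c:\mathbb R^d\to L^2(Y)$ of norm at most $K$, and functions $v_c:Y\to\mathbb R^d$ and $g_c:Y\to\mathbb R$ bounded by $K$, such that for all $\theta\in\Theta$, with $h=|\theta-c|$:*

*(C1)* $|\psi_\theta-\psi_c|\le Kh$ *and* $|\psi_\theta-\psi_c-J_c(\theta-c)|\le Kh^2$;

*(C2)* $|\mathbf E_\theta v_c-(\theta-c)|\le Kh^2$;

*(C3)* $h^2\le \mathbf E_\theta g_c\le Kh^2$.

*It is* curved *if it is $K$-curved for some $K$.*

The first two conditions concern regularity. The third says that $\mathcal F$ bends quadratically away from a supporting hyperplane at each of its members.

The letter $C$ denotes constants depending only on $d$ and $K$, whose value may change from line to line. We have $\|f_\theta-f_c\|_1\le2|\psi_\theta-\psi_c|$, and $v_c$ and $g_c$ have mean zero under $f_c$. Hence
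$$h\le|\mathbf E_\theta v_c|+K\,\mathbf E_\theta g_c\le C|\psi_\theta-\psi_c|.\tag{1}$$

For $\xi\in\Theta^n$, let $D_\xi=\bigotimes_j f_{\xi_j}$ and $\Psi_\xi=\sqrt{D_\xi}$. A *mixture over* $\mathcal F$ is a density $D=\int D_\xi\,d\mu(\xi)$, where $\mu$ is any probability measure on $\Theta^n$. It is a *$k$-mixture* if $\mu$ is supported on at most $k$ points. An *evaluator* for a density computes its values, and a *generator* draws from it.

**Definition 2** *Mixtures over $\mathcal F$ are* efficiently learnable with an evaluator (generator) *if some algorithm, given $k,\epsilon,\delta$ and observations from any $k$-mixture $D$, runs in time polynomial in $n,k,1/\epsilon,1/\delta$ and outputs a polynomial-time evaluator (generator) for a density $\hat D$ that satisfies $TV(D,\hat D)\le\epsilon$ with probability at least $1-\delta$.*

We use real arithmetic, including eigendecomposition. We assume that computations concerning *one* attribute take polynomial time. These are listing nets of $\Theta$, evaluating the functions of Definition 1, and integrating or sampling from explicitly given functions on $Y$. For finite $Y$ the integrals are finite sums.

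A *matrix product* is a function $A_1(y_1)\cdots A_n(y_n)$, where the $A_j$ are matrix-valued functions, the first a row and the last a column. Sums and products of matrix products are matrix products, by direct sums and Kronecker products. A variable is integrated out by integrating its matrix. We can therefore orthonormalize a list of matrix products in polynomial time. A density of this form has computable conditionals, and so has both an evaluator and a generator.

For finite $Y$, variation distance can be replaced by the divergence used in [11]. Suppose $TV(D,\hat D)\le\epsilon$, and mix $\hat D$ with weight $\epsilon$ of the uniform distribution to get $D'$. Summing $D\ln(D/D')$ over the points where $D>D'$ gives $KL(D\|D')\le2\epsilon(1+\ln(|Y|^n/\epsilon))$.

## 3 Learning Mixtures over Curved Families

**Theorem 1** *Let $\mathcal F$ be $K$-curved. There is an algorithm that takes $k$, $\epsilon,\delta\in(0,1)$ and observations from any mixture $D=\int D_\xi\,d\mu(\xi)$ over $\mathcal F$, and outputs a generator and an evaluator for a density $\hat D$. If some $k$ points carry all but $\nu$ of the mass of $\mu$, then with probability at least $1-\delta$,*
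$$TV(D,\hat D)\le2\sqrt\nu+\epsilon.$$
*The number of operations is bounded by a polynomial in $n$, $k$, $1/\epsilon$ and $\log(1/\delta)$ that depends only on $d$ and $K$.*

**Proof:** The algorithm has $n$ phases, and phase $j$ learns the first $j$ attributes. A phase begins with a list of *guesses* $c$, including one within squared distance $O(\log(2k/\epsilon))$ of each heavy atom $\xi$. From such a guess it constructs a space of polynomial dimension that nearly contains $\Psi_\xi$. It then fits a sum of squares of functions in these spaces. The predictions of the fitted density supply the guesses for the next phase.

We state the lemmas for $n$ attributes. The first shows how to split an observation. Let $I=\{1,\ldots,d,*\}$. For a vector $x$ with entries in $[-1,1]$, let $B_x$ be the law of independent $\pm1$ bits with mean vector $x$.

**Lemma 2** *There is a constant $\rho>0$, and for each $c\in\Theta$ a randomized map from $Y$ to four strings in $\{\pm1\}^I$, with the following property. If the input has density $f_\theta$ and $h=|\theta-c|$, the output is distributed as four draws from $B_{2x}$ that are independent given $x$. Here $x$ is a random point of $[-\frac14,\frac14]^I$ with*
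$$\mathbf Ex=\rho\,(\mathbf E_\theta v_c,0),\qquad \operatorname{Cov}x\succeq\rho^2h^2\,\mathrm{Id},\qquad \mathbf E|x|^2\le Ch^2.$$

**Proof:** Relative to the uniform distribution, four independent draws $\omega=(\omega_1,\ldots,\omega_4)$ from $B_z$ have density
$$b_z(\omega)=\prod_{l=1}^4\prod_{i\in I}(1+z_i\omega_{l,i}).$$
This is a combination of the monomials $z^\alpha$ with $\alpha\in\{0,\ldots,4\}^I$. Its linear term is $\langle z,S(\omega)\rangle$, where $S=\sum_l\omega_l$. Let $U$ be uniform on $[-\frac12,\frac12]^I$, and let $\bar b=\mathbf E_Ub_z$. On input $y$, draw $\omega$ with density
$$1+2\rho\,\langle(v_c(y),0),S(\omega)\rangle+\kappa\, g_c(y)(\bar b(\omega)-1).$$
We choose $\kappa$ small and then $\rho$ much smaller, so this is a probability density. Averaging over $y$ gives
$$1+\langle a,S\rangle+s(\bar b-1),\qquad a=2\rho(\mathbf E_\theta v_c,0),\quad s=\kappa\,\mathbf E_\theta g_c.\tag{2}$$
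Here $|a|\le C\rho h$ and $\kappa h^2\le s\le\min(\frac12,Ch^2)$.

If $h=0$, take $x=0$. Otherwise put $a'=a/(1-s)$. The monomials above are linearly independent in $L^2(U)$. So there is a polynomial $p$ in their span with
$$\mathbf E_U[p\,z^\alpha]=\begin{cases}0&|\alpha|\le1,\\-(1-s)(a')^\alpha/s&|\alpha|\ge2.\end{cases}$$
For small $\rho$ we have $|a'|\le\frac12$, and on the cube $|p|\le C|a'|^2/s\le C\rho^2/\kappa\le1$.

Let $z$ equal $a'$ with probability $1-s$, and otherwise have density $1+p$ relative to $U$. Then $\mathbf Ez=a$, and $\mathbf Ez^\alpha=s\,\mathbf E_Uz^\alpha$ for our monomials of degree at least two. Thus $\mathbf Eb_z$ equals (2). Also $\mathbf Ezz^T=(s/12)\mathrm{Id}$, and $|a|^2\le s/24$ for small $\rho$. The lemma follows with $x=z/2$. $\square$(Lemma 2)

To *weaken* a string is to flip each bit independently with probability $\frac14$. This turns $B_{2x}$ into $B_x$. We need a form of reverse hypercontractivity, which we prove by Marton's coupling method [15].

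**Lemma 3** *Let $z$ have independent bits with means in $[-\frac12,\frac12]$, and let $y$ be a weakening of $z$. For all sets $\mathcal A$ and $\mathcal B$,*
$$\Pr[z\in\mathcal A,\ y\in\mathcal B]\ge(\Pr[z\in\mathcal A]\Pr[y\in\mathcal B])^{32}.$$

**Proof:** Each of the four values of $(z_i,y_i)$ has probability at least $1/16$. Suppose we prescribe new marginals for this pair, at variation distances $\delta_1,\delta_2$ from the old ones. They have a coupling within variation distance $\delta_1+\delta_2$ of the old joint law. Its divergence from that law is at most its $\chi^2$-divergence, which is at most $32(\delta_1+\delta_2)^2$. By Pinsker's inequality, this is at most 32 times the sum of the two marginal divergences.

Use these couplings, one coordinate after another, to couple the law of $z$ given $\mathcal A$ with the law of $y$ given $\mathcal B$. By the chain rule, the result has divergence at most $-32\ln(\Pr[z\in\mathcal A]\Pr[y\in\mathcal B])$ from the law of $(z,y)$. It is supported on $\mathcal A\times\mathcal B$, so its divergence is at least $-\ln\Pr[z\in\mathcal A,y\in\mathcal B]$. $\square$(Lemma 3)

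For $x=(x_1,\ldots,x_n)$ with $x_j\in\mathbb R^I$, define
$$\Phi_j(x)=\bigotimes_{i\le j}(1,x_i),\qquad\Phi=\Phi_n.$$
Each factor has basis $e_0,e_1,\ldots,e_d,e_*$, and $|\Phi(x)|^2\le e^{|x|^2}$. The next lemma is the main step. It makes no assumption about the law of $x$ beyond its range.

**Lemma 4** *Suppose each observation consists of four strings drawn independently from $B_{2x}$, where $x\in[-\frac14,\frac14]^{I\times n}$ is drawn afresh from an arbitrary distribution. Let $\Delta\ge1$ and $0<\eta<1$. In time polynomial in $n$, $e^\Delta$, $1/\eta$ and $\log(1/\delta)$, we can find a space $V_0$ spanned by matrix products such that, with probability at least $1-\delta$,*
$$\operatorname{dist}(\mathbf E[\varphi\,\Phi(x)],V_0)\le\eta\,(\mathbf E\varphi^2)^{1/2}$$
*for every random variable $\varphi$ that vanishes when $|x|^2>\Delta$.*

**Proof:** Call $x$ *near* if $|x|^2\le\Delta$. Set, in this order,
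$$\zeta=\frac{\eta^2}{14ne^\Delta},\quad A=\frac{(d+2)e^{8\Delta}}{\zeta^2},\quad\beta=\frac\zeta{2A},\quad N=\lceil\beta^{-65}\rceil,\quad r=\left\lceil\frac{4N^2e^{2\Delta}}{\beta^2}\right\rceil.$$
We build matrices $T_0=1,T_1,\ldots,T_n$, where $T_j$ acts on the first $j$ tensor factors and has at most $r$ orthonormal rows.

*Features.* At step $j$, let $S=T_{j-1}\otimes\mathrm{Id}$, and for a string $y$ let $F(y)=S\Phi_j(y)$. The at most $(d+2)r$ coordinates of $F$ are orthonormal under $B_0$. Under $B_x$ the mean of $F$ is $S\Phi_j(x)$. Let $\tilde F=F$ when $|F|^2\le Ar$, and $\tilde F=0$ otherwise. Let $m(x)$ be the mean of $\tilde F$ under $B_x$.

Under $B_0$, we have $\tilde F\ne F$ with probability at most $(d+2)/A$. For near $x$, the ratio $B_x/B_0$ has second moment at most $e^\Delta$ and fourth moment at most $e^{8\Delta}$ under $B_0$. Hölder's inequality with exponents $4,2,4$, applied in each unit direction, gives
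$$|m(x)-S\Phi_j(x)|\le e^{2\Delta}((d+2)/A)^{1/4}=\sqrt\zeta\qquad(x\text{ near}).\tag{3}$$

*The test.* Let
$$\mathcal B=\{(y,y'):|\langle\tilde F(y),\tilde F(y')\rangle|\ge\beta Ar\},$$
and let $p(x)$ be its probability under $B_x\otimes B_x$. Given an observation, weaken the pair formed by its last two strings $N$ times independently. *Accept* if none of the $N$ resulting pairs lies in $\mathcal B$. Let $W(x)$ be the probability of acceptance given $x$.

Under $B_0\otimes B_0$, the second moment of $\langle F(y),F(y')\rangle$ is at most $(d+2)r$. So $p(0)\le1/(\beta^2r)$. For near $x$, Cauchy–Schwarz gives $p(x)\le e^\Delta/(\beta\sqrt r)$, and therefore
$$W(x)\ge1-Np(x)\ge\tfrac12\qquad(x\text{ near}).\tag{4}$$

We claim that for *every* $x$,
$$W(x)|m(x)|^2\le2\beta Ar=\zeta r.\tag{5}$$
If $p(x)<\beta$, then $|m(x)|^2=\mathbf E\langle\tilde F(y),\tilde F(y')\rangle\le2\beta Ar$.

Suppose $p(x)\ge\beta$. Let $\mathcal A$ be the set of pairs whose weakening lies in $\mathcal B$ with probability less than $\beta^{64}$. Given $x$, the set $\mathcal A$ has probability less than $\beta$, since otherwise Lemma 3 would be violated. A pair outside $\mathcal A$ is accepted with probability at most $e^{-1/\beta}\le\beta$. Thus $W(x)\le2\beta$, and (5) follows from $|m(x)|^2\le Ar$.

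*The update.* Let $y_1,y_2$ be weakenings of the first two strings. By conditional independence,
$$M:=\mathbf E\big[1_{\rm accept}\,\tilde F(y_1)\tilde F(y_2)^T\big]=\mathbf E\big[W(x)\,m(x)m(x)^T\big].$$
So $M\succeq0$, and $\operatorname{tr}M\le\zeta r$ by (5). The entries being averaged are bounded by $Ar$. By Hoeffding's inequality, polynomially many fresh observations give a symmetric estimate within $\zeta$ of $M$ in operator norm, except with probability $\delta/n$.

Let the rows of $O$ be orthonormal eigenvectors of the estimate for its eigenvalues above $2\zeta$. There are at most $r$ of them, because $M$ has at most $r$ eigenvalues above $\zeta$. Put $T_j=OS$. A unit vector $e$ orthogonal to the rows of $O$ has $e^TMe\le3\zeta$. By (3) and (4),
$$\mathbf E\big[1_{\rm near}\langle e,S\Phi_j(x)\rangle^2\big]\le4e^TMe+2\zeta\le14\zeta.\tag{6}$$

*The total error.* Let $V_0$ be the row space of $T_n$. By the recursion, the rows are matrix products. Let $\Pi_j=S^TS-T_j^TT_j$ be the projection onto the space discarded at step $j$. The projections $\Pi_j\otimes\mathrm{Id}$ are mutually orthogonal, and their sum projects onto $V_0^\perp$.

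Write $\Phi=\Phi_j\otimes b$, where $|b|^2\le e^\Delta$ for near $x$. By (6) and Cauchy–Schwarz,
$$|(\Pi_j\otimes\mathrm{Id})\mathbf E[\varphi\Phi]|^2=\sum_i|\mathbf E[\varphi b_i\,\Pi_j\Phi_j]|^2\le14\zeta\sum_i\mathbf E[\varphi^2b_i^2]\le14\zeta e^\Delta\,\mathbf E\varphi^2.$$
Summing over $j$ proves the lemma. $\square$(Lemma 4)

We now return from bits to the original attributes. The function $\psi_\theta$ is not linear in the quantities we have measured. The extra symbol $*$ marks the positions where a correction is inserted.

**Lemma 5** *Given $c\in\Theta^n$, $R\ge1$ and $w,\gamma\in(0,1)$, we can find a space $V_c\subseteq L^2(Y^n)$ spanned by matrix products, in time polynomial in $n$, $e^R$, $1/w$, $1/\gamma$ and $\log(1/\delta)$. With probability at least $1-\delta$, we have $\operatorname{dist}(\Psi_\xi,V_c)\le\gamma$ for every $\xi$ with $\mu(\{\xi\})\ge w$ and $|\xi-c|^2\le R$.*

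**Proof:** Apply Lemma 2 to each attribute $j$, with base point $c_j$, and give the resulting strings to Lemma 4. Its parameters $\Delta,\eta$ are chosen at the end, together with three others, $t,\tau,s$.

Fix $\xi$ as in the statement, and let $h_j=|\xi_j-c_j|$. Let $J_j^\perp$ be $J_{c_j}$ followed by projection orthogonal to $\psi_{c_j}$. Define
$$o_j(\theta)=\langle\psi_\theta,\psi_{c_j}\rangle,\qquad u_j(\theta)=J_j^\perp\mathbf E_\theta v_{c_j},\qquad q_j(\theta)=\psi_\theta-o_j(\theta)\big(\psi_{c_j}+u_j(\theta)\big).$$
Both $u_j(\theta)$ and $q_j(\theta)$ are orthogonal to $\psi_{c_j}$. All three functions are bounded and $C$-Lipschitz in $\theta$. When the argument is omitted it is $\xi_j$. By (C1) and (C2),
$$0\le o_j\le1,\qquad1-o_j\le Ch_j^2,\qquad|u_j|\le Ch_j,\qquad|q_j|\le Ch_j^2.$$

The space $L^2(Y^n)$ is an orthogonal sum over sets $E\subseteq[n]$. In the summand for $E$, the factors in $E$ are orthogonal to $\psi_{c_j}$ and the others equal $\psi_{c_j}$. Let $\Gamma$ project onto the summands with $|E|\le t$. Then
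$$|\Psi_\xi-\Gamma\Psi_\xi|^2\le2^{-t}\prod_j\big(o_j^2+2(1-o_j^2)\big)\le2^{-t}e^{CR}.\tag{7}$$

*Few sets of corrections matter.* Expand
$$\Psi_\xi=\sum_{U\subseteq[n]}\Psi^U,\qquad\Psi^U=\bigotimes_{j\in U}q_j\ \bigotimes_{j\notin U}o_j(\psi_{c_j}+u_j).$$
Call $U$ *large* if $\prod_{j\in U}h_j\ge\tau$. There are at most $\tau^{-2}\prod_j(1+h_j^2)\le\tau^{-2}e^R$ large sets. In the summand for $E$, apply Cauchy–Schwarz to the at most $2^{|E|}$ contributing sets $U$. This gives
$$\Big|\sum_{U\text{ not large}}\Psi^U\Big|^2\le\tau^2\sum_E4^{|E|}\prod_{j\in E}Ch_j^2\le\tau^2e^{CR}.\tag{8}$$
Since $\Gamma\Psi^U=0$ when $|U|>t$, it remains to consider large sets of size at most $t$.

*Their positions are captured by $V_0$.* For such a set $U$, put
$$\Phi^U=\bigotimes_{j\in U}e_*\ \bigotimes_{j\notin U}\big(1,\rho\,\mathbf E_{\xi_j}v_{c_j},0\big).$$
Given that an observation comes from $\xi$, the variables $x_j$ of Lemma 2 are independent. Let $a_j$ and $\Sigma_j$ be their means and covariances. For $j\in U$, let $\chi_j=\langle\Sigma_j^{-1}e_*,x_j-a_j\rangle$. Under the same conditioning,
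$$\mathbf E\chi_j=0,\qquad\mathbf E[\chi_jx_j]=e_*,\qquad\mathbf E\chi_j^2\le(\rho h_j)^{-2}.$$

Let $\varphi$ equal $\prod_{j\in U}\chi_j/\mu(\{\xi\})$ when the observation comes from $\xi$, and zero otherwise. Then $\mathbf E[\varphi\Phi(x)]=\Phi^U$ and $\mathbf E\varphi^2\le C^t/(\tau^2w)$. Since each $x_j$ is bounded and $\mathbf E|x_j|^2\le Ch_j^2$,
$$\mathbf E\big[1_{|x|^2>\Delta}|\Phi(x)|^2\ \big|\ \xi\big]\le e^{-\Delta}\prod_j\mathbf Ee^{2|x_j|^2}\le e^{CR-\Delta}.$$
Apply Lemma 4 to the part of $\varphi$ where $x$ is near, and Cauchy–Schwarz to the rest:
$$\operatorname{dist}(\Phi^U,V_0)\le\frac{C^t}{\tau\sqrt w}\big(\eta+e^{(CR-\Delta)/2}\big).\tag{9}$$

*Their values can be enumerated.* Let $\Theta_\ell$ be a $2^{-\ell}$-net of $\Theta$ of size at most $C2^{d\ell}$. A *label* of level 0 is a point $\theta\in\Theta_0$, and its value at position $j$ is $q_j(\theta)$. A label of level $\ell\ge1$ is a pair $(\theta,\theta')\in\Theta_\ell\times\Theta_{\ell-1}$ at distance at most $3\cdot2^{-\ell}$, and its value is $q_j(\theta)-q_j(\theta')$. Values of level $\ell$ have norm at most $C2^{-\ell}$. By telescoping, $q_j(\xi_j)$ is a sum of one value of each level.

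A *pattern* is a sequence of at most $t$ labels whose levels sum to at most $s$. There are $e^{O(s+t)}$ patterns. For a pattern $\pi$, define a linear map $\Lambda_\pi$ on basis tensors. The image is zero unless the tensor has at most $t$ factors other than $e_0$, and exactly as many factors $e_*$ as $\pi$ has labels. In that case the factor at position $j$ is replaced as follows:

- $e_0$ becomes $\psi_{c_j}$;
- $e_i$, for $1\le i\le d$, becomes $J_j^\perp e_i/\rho$;
- the $l$th occurrence of $e_*$ becomes the value at $j$ of the $l$th label.

Tensors with different sets of positions other than $e_0$ have orthogonal images. At most $(d+1)^t$ surviving tensors share such a set. Hence $\|\Lambda_\pi\|\le C^t$.

Define $V_c=\sum_\pi\Lambda_\pi V_0$. Each map needs only two counters bounded by $t$, so it takes matrix products to matrix products of polynomial size.

Now expand every $q_j$ in $\Gamma\Psi^U$ by levels. The terms of total level above $s$ have total norm at most
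$$2^{-s/2}\Big(C\sum_{\ell\ge0}2^{-\ell/2}\Big)^te^{CR}.$$
There are at most $2^{s+t}$ other terms. Each equals $\Lambda_\pi\Phi^U$, for some $\pi$, times the scalar $\prod_{j\notin U}o_j\le1$. Together with (7) and (8), this yields
$$\operatorname{dist}(\Psi_\xi,V_c)\le e^{CR}\Big(2^{-t/2}+\tau+\tau^{-2}C^t2^{-s/2}+\tau^{-2}C^t2^s\max_U\operatorname{dist}(\Phi^U,V_0)\Big).$$
Choose $t$, then $\tau$, then $s$, and finally $\Delta$ and $\eta$ using (9), so that each of the four terms is at most $\gamma/4$. All of $t$, $s$, $\Delta$, $\ln(1/\tau)$ and $\ln(1/\eta)$ are $O(R+\ln(1/w\gamma))$. $\square$(Lemma 5)

For a finite-dimensional space $V\subseteq L^2(Y^n)$, let $\mathcal Q(V)$ be the set of convex combinations of squares of unit vectors in $V$. Its members are densities. If $\operatorname{dist}(\Psi_\xi,V)\le\gamma<1$, the normalized projection $\phi$ of $\Psi_\xi$ on $V$ satisfies
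$$TV(D_\xi,\phi^2)\le\tfrac12|\Psi_\xi-\phi|\,|\Psi_\xi+\phi|\le\gamma.\tag{10}$$

**Lemma 6** *Given a nonzero space $V$ spanned by matrix products, and $0<\alpha\le1/16$, we can find in polynomial time a density $\hat D\in\mathcal Q(V)$ that is positive wherever some member of $\mathcal Q(V)$ is. With probability at least $1-\delta$,*
$$\mathbf E_D[Q/\hat D]\le1+5\alpha\qquad\text{for all }Q\in\mathcal Q(V),$$
*where $0/0=0$. The time is polynomial in $1/\alpha$ and $\log(1/\delta)$.*

**Proof:** Let $\phi=(\phi_1,\ldots,\phi_r)$ be an orthonormal basis, and let $Q_0(y)=|\phi(y)|^2/r$. All integrands below are set to zero where $Q_0=0$. We maintain $H=\alpha Q_0+(1-\alpha)Q'$ with $Q'\in\mathcal Q(V)$, starting from $Q'=Q_0$. The potential $\mathbf E_D\ln(H/Q_0)$ always lies in $[\ln\alpha,\ln r]$.

Using fresh observations, estimate $\mathbf E_D[\phi\phi^T/H]$ to within $\alpha$ in operator norm. The entries being averaged are bounded by $r/\alpha$. If the largest estimated eigenvalue is at most $1+4\alpha$, output $H$, which then has the required property.

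Otherwise the top unit eigenvector $e$ gives $Q=\langle e,\phi\rangle^2$ with $\mathbf E_D[Q/H]\ge1+3\alpha$. Replace $Q'$ by $(1-\lambda)Q'+\lambda Q$, where $\lambda=\alpha^3/(2r^2)$. This multiplies $H$ by $1+\lambda X$, where
$$X=(1-\alpha)(Q-Q')/H\in[-1,r/\alpha],\qquad\mathbf E_DX\ge(1-\alpha)(1+3\alpha)-1\ge\alpha.$$
The potential rises by at least $\lambda\alpha-\lambda^2r^2/\alpha^2=\lambda\alpha/2$. So there are polynomially many rounds. $\square$(Lemma 6)

Given $\hat D$ and an observation $a$, let $H_j$ be the conditional density of attribute $j$ under $\hat D$, given $a_1,\ldots,a_{j-1}$. Use any density if this is undefined. The *guess* $c(a)$ has as its $j$th entry a point $c_j$ that minimizes $|\psi_{c_j}-\sqrt{H_j}|$ over a fixed $(1/n)$-net of $\Theta$.

**Lemma 7** *Suppose $\mu(\{\xi\})\ge w$, $\operatorname{dist}(\Psi_\xi,V)\le\alpha$, and $\hat D$ satisfies the conclusion of Lemma 6. If $a$ is drawn from $D_\xi$, then $|c(a)-\xi|^2\le C\ln(2/w)$ with probability at least $\frac12$.*

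**Proof:** Take $Q\in\mathcal Q(V)$ as in (10). Then $Q(a)<D_\xi(a)/2$ with probability at most $2\alpha\le\frac18$. Since $D\ge wD_\xi$, we have $\mathbf E_{D_\xi}[Q/\hat D]\le2/w$. So $Q(a)/\hat D(a)>16/w$ with probability at most $\frac18$. Hence $\hat D(a)\ge wD_\xi(a)/32$ with probability at least $\frac34$.

Let $b_j=\langle\sqrt{H_j},\psi_{\xi_j}\rangle$, and put
$$Z=\prod_j\frac1{b_j}\sqrt{\frac{H_j(a_j)}{f_{\xi_j}(a_j)}},$$
where a factor with $b_j=0$ is zero. Each factor has conditional mean at most one, so $Z\le4$ with probability at least $\frac34$. When both events occur, almost surely $\prod_jb_j^2\ge w/512$. Therefore
$$\sum_j|\sqrt{H_j}-\psi_{\xi_j}|^2=2\sum_j(1-b_j)\le\ln(512/w).$$
Finally, $|\psi_{c_j}-\psi_{\xi_j}|\le2|\sqrt{H_j}-\psi_{\xi_j}|+K/n$, and (1) completes the proof. $\square$(Lemma 7)

The bound in Lemma 7 does not depend on the accuracy of the guesses from which $V$ was built. This is why errors do not accumulate across phases.

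We can now finish the proof of the theorem. We may assume $\nu\le\frac14$. Set $\alpha=\epsilon^2/16$ and $w=\alpha/k$. Among the $k$ points in the statement, call those of mass at least $w$ *heavy*. Let $R=C\ln(2/w)+4d$, with $C$ from Lemma 7.

Phase $j$ works with the marginal on the first $j$ attributes, in which each prefix of a heavy point has mass at least $w$. Phase 1 uses one arbitrary guess. A later phase draws $\lceil(2/w)\ln(2nk/\delta)\rceil$ observations, forms their guesses from the preceding hypothesis, and appends an arbitrary last entry to each. By Lemma 7 and induction, except with probability $\delta/2n$, every heavy prefix is within squared distance $R$ of a guess.

The phase applies Lemma 5 to each guess with $\gamma=\alpha$. It lets $V$ be the span of the resulting spaces and one arbitrary $\Psi_c$, and applies Lemma 6. Every heavy prefix $\xi$ now has $\operatorname{dist}(\Psi_\xi,V)\le\alpha$, which continues the induction. We divide the remaining failure probability $\delta/2$ among the subroutine calls. The running time is polynomial because $e^R$ is.

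After phase $n$, let $D'$ be the normalized mixture of the heavy components. Their total weight is $W\ge1-\nu-\alpha\ge\frac12$. By (10), some $Q\in\mathcal Q(V)$ has $TV(D',Q)\le\alpha$. Put $G=\min(D',Q)$. Then $\int G\ge1-\alpha$ and $G^2\le DQ/W$, so
$$\int\frac{(G-\hat D)^2}{\hat D}\le\frac{1+5\alpha}W-2(1-\alpha)+1\le2\nu+14\alpha.$$
By Cauchy–Schwarz, the left side is at least $\|G-\hat D\|_1^2$. Therefore
$$TV(D,\hat D)\le\nu+\alpha+\tfrac\alpha2+\tfrac12\sqrt{2\nu+14\alpha}\le2\sqrt\nu+\epsilon.$$
The hypothesis is a matrix product, so it has a generator and an evaluator. $\square$(Theorem 1)

## 4 Learning Mixtures of Hamming Balls, Translates and Exponential Families

Theorem 1 reduces a question about $n$ attributes to a question about one. In this section we verify its hypothesis for several families.

**Theorem 8** *The following families are curved, so Theorem 1 applies to them.*

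*(a) Two coins with biases $p$ and $1-p$, with $d=1$ and $K=4$ for every $p$.*

*(b) Any finite family in which no member is a mixture of the others.*

*(c) The translates $f(y-\theta)$, $\theta\in[-1,1]^d$, of any density $f$ on $\mathbb R^d$ whose square root has square-integrable weak derivatives of orders one and two.*

**Proof:** (a) Use $Y=\{\pm1\}$, and parameterize by the mean, so that $\Theta=\{\pm(1-2p)\}$. Take $v_c(y)=y-c$ and $g_c(y)=2c(c-y)$. Their means are exactly $\theta-c$ and $h^2$. Since $|\psi_c-\psi_{-c}|^2=2-2\sqrt{1-c^2}\le2c^2$, the secant map serves as $J_c$.

(b) Index the members by the standard basis vectors, and take $J_c=0$ and $v_c=0$. Separating $f_c$ from the convex hull of the other members gives a bounded function with mean zero under $f_c$ and positive mean under each of the others. A multiple of it serves as $g_c$.

(c) Condition (C1) is Taylor's theorem in $L^2$. Choose $0<\omega\le1$ so that the characteristic function of each one-dimensional marginal of $f$ has a nonzero value $\phi_l$ at $\omega$. The bounded statistic $Z_l=e^{i\omega(y_l-c_l)}/\phi_l$ has mean $e^{i\omega(\theta_l-c_l)}$. Take
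$$v_c=\frac1\omega(\operatorname{Im}Z_l)_{l\le d},\qquad g_c=\frac4{\omega^2}\sum_l(1-\operatorname{Re}Z_l).$$
Then (C2) is immediate, and (C3) follows from $u^2/4\le1-\cos u\le u^2/2$ for $|u|\le2$. $\square$(Theorem 8)

By (a), the class $HB_n^k[C]$ of [11], with known corruption probability, is learnable to divergence $\epsilon$ within one polynomial time bound for all $p$.

An *exponential family* has densities $f_\theta=\exp(\langle\theta,T\rangle-A(\theta))$, where $T:Y\to\mathbb R^d$. We assume that $T$ has nonsingular covariance, and that $\Theta$ lies in the interior of the set where $A$ is finite. An affine change of parameters puts $\Theta$ inside $[-1,1]^d$.

**Definition 3** *The statistic $T$* lies on a convex quadric *if there are a nonzero matrix $Q\succeq0$, a vector $b$ and a number $a$ such that $\langle T,QT\rangle=a+\langle b,T\rangle$ almost everywhere.*

For $d=1$ this says that $T$ takes two values. Other examples are categorical distributions, and Gaussians with unknown mean and variance, for which $T=(y,y^2)$.

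**Theorem 9** *Suppose $T$ does not lie on a convex quadric. Then the exponential family is curved on all sufficiently small closed balls about any interior parameter $c_0$. If $d=1$, it is curved on every compact interval of interior parameters.*

**Proof:** The map $\theta\mapsto\psi_\theta$ is smooth on the interior, which gives (C1).

Consider the matrices $\mathbf E_{c_0}[gTT^T]$, where $g$ is bounded and $\mathbf E_{c_0}g=0$, $\mathbf E_{c_0}[gT]=0$. They form a linear space. If it contains no positive definite matrix, separation gives a nonzero $Q\succeq0$ orthogonal to it. The functional $g\mapsto\mathbf E_{c_0}[g\langle T,QT\rangle]$ is then a linear combination of $\mathbf E_{c_0}g$ and the coordinates of $\mathbf E_{c_0}[gT]$. This puts $T$ on a convex quadric, a contradiction. So there is a bounded $g$ for which $G(\theta)=\mathbf E_\theta g$ has zero gradient and positive definite Hessian at $c_0$.

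Let $v$ be $T$ truncated at a high level. The Jacobian $L(c)$ of $\theta\mapsto\mathbf E_\theta v$ at $c$ is then invertible for $c$ near $c_0$. Put
$$v_c=L(c)^{-1}(v-\mathbf E_cv),\qquad g_c=g-G(c)-\langle\nabla G(c),v_c\rangle.$$
Condition (C2) follows. The function $\theta\mapsto\mathbf E_\theta g_c$ and its gradient vanish at $c$. On a small ball its Hessian is uniformly close to that of $G$ at $c_0$. A multiple of $g_c$ therefore satisfies (C3).

Now let $d=1$, and let $\Theta$ be any compact interval of interior parameters. For (C2), use $v=\arctan T$, whose mean has derivative $\operatorname{Cov}_\theta(v,T)>0$.

The support of $T$ has at least three points. Choose $s_1<s_2$, neither an atom of $T$, that divide the line into three intervals of positive probability. Let $g$ be a function of $T$ that is constant on each interval, whose three values form a unit vector, and for which $G(c)=G'(c)=0$. These are two linear conditions, so $g$ exists. They say that $g$ is orthogonal to $1$ and $T$ under $f_c$.

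We claim that $G(\theta)/(\theta-c)^2$, extended continuously to $\theta=c$, never vanishes. A zero would make $g$ orthogonal also to a strictly convex function $\phi(T)$, namely $e^{(\theta-c)T}$ or $T^2$. Let $l$ be the linear function that agrees with $\phi$ at $s_1$ and $s_2$. The functions
$$\pm1,\qquad\pm(T-s_1),\qquad\pm(T-s_2),\qquad\pm(\phi(T)-l(T))$$
realize all eight sign patterns on the three intervals. One of them has positive inner product with $g$, a contradiction.

The admissible triples $(c,g,\theta)$ form a compact set. So the ratio is uniformly bounded above and away from zero in absolute value. Its sign does not depend on $\theta$. A multiple of $g$ satisfies (C3). $\square$(Theorem 9)

## 5 Hardness Results

We use a sparse version of the Noisy Parity Assumption of [11]. The algorithms known for this problem, such as that of [18], take time $n^{\Omega(t)}$.

**Conjecture 10** *(Sparse Noisy Parity Assumption) There is a constant $0<\beta<1$ such that for every $c$ there is a $t$ with the following property. No algorithm running in time $O(n^c)$ distinguishes, with success probability $2/3$, the uniform distribution on $\{\pm1\}^n$ from every distribution $2^{-n}(1+\beta\prod_{j\in S}x_j)$ with $|S|=t$.*

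**Definition 4** *A family is* flat at *its member $f_0$ if, given $n$, one can compute in polynomial time $m=n^{o(1)}$ members $f_1,\ldots,f_m$ and mixture weights $\lambda_i$ such that*
$$\Big\|f_0-\sum_i\lambda_if_i\Big\|_1\le n^{-\omega(1)},\qquad\lambda_1\|f_1-f_0\|_1\ge n^{-o(1)}.$$

**Theorem 11** *Under the Sparse Noisy Parity Assumption, mixtures over a family that is flat at some member are not efficiently learnable with an evaluator.*

**Proof:** The reduction follows the familiar embedding of juntas in product mixtures [2, 7]. Replace each input bit $\pm1$ by an independent draw from
$$A_+=(1-\lambda_1)f_0+\lambda_1f_1\qquad\text{or}\qquad A_-=\lambda_1f_0+\sum_{i\ge2}\lambda_if_i.$$
Put $\bar A=(A_++A_-)/2$ and $B=(A_+-A_-)/2$. Up to $n^{-\omega(1)}$ in $L^1$, these are $f_0$ and $\lambda_1(f_1-f_0)$.

The uniform distribution becomes $D_0=\bar A^{\otimes n}$. A noisy parity becomes
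$$D=D_0+\beta\,B^{\otimes S}\otimes\bar A^{\otimes([n]\setminus S)}.$$
For fixed $t$, the distance $\kappa=TV(D,D_0)=\frac\beta2\|B\|_1^t$ is at least $n^{-o(1)}$. Replacing $\bar A$ by $f_0$ outside $S$ changes $D$ by $n^{-\omega(1)}$, and makes it a mixture of at most $(m+1)^t=n^{o(1)}$ products. A polynomial-time learner therefore succeeds on $D$, up to a negligible loss in confidence.

Run the learner with $\epsilon=\kappa/4$ and $\delta=1/10$, stopping it at its time bound. Let $E=\{y:\hat D(y)>D_0(y)\}$. In the parity case, if learning succeeds, $D(E)-D_0(E)\ge\kappa/2$. In the uniform case the transformed input has law $D_0$. Comparing $O(1/\kappa^2)$ fresh observations with draws from $D_0$ distinguishes the two cases. The total time is polynomial in $n$ with an exponent independent of $t$. $\square$(Theorem 11)

A finite family in which one member is a mixture of the others is flat at that member. So, under the assumption, the condition in Theorem 8(b) is necessary. We next show that the condition in Theorem 9 is necessary as well.

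**Theorem 12** *If $T$ lies on a convex quadric, then the exponential family restricted to any ball is flat at the center of the ball. Under the Sparse Noisy Parity Assumption, its mixtures are therefore not efficiently learnable with an evaluator.*

**Proof:** Move the center to $0$, and take $f_0$ as the base measure. Let $Z$ be a centered Gaussian with covariance $Q$, and put $\theta(Z)=sZ-s^2b/2$. The Gaussian integral identity (the Hubbard–Stratonovich transformation) and the equation of the quadric give
$$\mathbf E_Z\,e^{\langle\theta(Z),T\rangle}=e^{s^2(\langle T,QT\rangle-\langle b,T\rangle)/2}=e^{s^2a/2}.\tag{11}$$
The right side is constant. It remains to turn the average into a finite mixture with parameters in the ball.

Let $N=\lceil\ln^2n\rceil$ and $s=1/N$. The $N$-point Gauss–Hermite rule is a symmetric distribution on $[-2\sqrt N,2\sqrt N]$ whose moments of order below $2N$ are those of a standard Gaussian. Apply $Q^{1/2}$ to $d$ independent copies to obtain $Z'$. It has at most $N^d$ values, and it matches the moments of $Z$ of total order below $2N$. Also $|\theta(Z')|=O(N^{-1/2})$, so these parameters lie in the ball for large $n$.

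The terms of order at least $2N$ in the series for $e^u$ sum in absolute value to at most $4^{-N}(e^{2u}+e^{-2u})$. Hence replacing $Z$ by $Z'$ changes the left side of (11) by at most
$$2\cdot4^{-N}e^{-s^2\langle b,T\rangle/2}\Big(e^{2s^2(a+\langle b,T\rangle)}+\mathbf E_{Z'}e^{2s\langle Z',T\rangle}\Big).$$
All coefficients of $T$ in these exponents tend to zero, so the bound has integral $O(4^{-N})$.

Give the parameter $\theta_i=\theta(z_i)$ the weight $\Pr[Z'=z_i]\,e^{A(\theta_i)-s^2a/2}$, and normalize. The resulting mixture is within $O(4^{-N})=n^{-\omega(1)}$ of $f_0$. For large $n$ its weights satisfy $\lambda_i\ge\Pr[Z'=z_i]/2$.

Since $\mathbf E|\theta(Z')|^2\ge s^2\operatorname{tr}Q$, some $i$ has $\lambda_i|\theta_i|^2\ge s^2\operatorname{tr}Q/(2N^d)$. Finally, $\|f_\theta-f_0\|_1=\Omega(|\theta|)$ near zero, because the mean of a high truncation of $T$ has invertible Jacobian there. Thus $\lambda_i\|f_{\theta_i}-f_0\|_1\ge n^{-o(1)}$. $\square$(Theorem 12)

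Theorems 1, 9 and 12 give the classification stated in Section 1.

For infinite families in general, it is not enough that no member be a mixture of the others. Take a family on three letters that is an invertible affine image of the strictly convex curve $(\theta,e^{-1/\theta^2})$, $|\theta|\le\frac12$. Averaging the members at $\theta=\pm1/\ln n$ shows that it is flat at $\theta=0$. The curve $(\theta,\theta^2)$, in the interior of the simplex, gives a curved family. We do not know whether mixtures are efficiently learnable in intermediate cases such as $(\theta,\theta^4)$.
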